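\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{The Minimax Sample Complexity of\\ Behavior-Consistent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behavior-consistent reinforcement learning asks that independent training runs return policies that are near-optimal and close to one another. Hussing et al.\ bound the KL divergence between two Boltzmann policies at every state, provided that both use a temperature computed from the $Q$-functions of both runs. We obtain a bound at every state for runs that share neither a temperature, nor data, nor a random seed, and we determine its statistical cost. In a discounted MDP with $S$ states, $A$ actions, effective horizon $H$ and a generative model, $\widetilde O(SAH^3/(\eps^2\kappa))$ samples suffice for two runs to be $\eps$-optimal from every state and within KL divergence $\kappa$ at every state, for $\eps\le1$. The two runs in fact agree on every action probability up to a factor $e^{\sqrt{2\kappa}}$. We prove a lower bound that matches up to logarithms and holds for all adaptive algorithms, even when only the average divergence is constrained. The best earlier guarantees scale as $H^5$. Our algorithm averages the occupancy measures of a perturbed planner over subsamples of the data, and it starts additional rollouts wherever regret is incurred.
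\end{abstract}

\section{Introduction}

Two runs of one reinforcement learning (RL) algorithm can earn the same return while acting very differently. \citet{hussing2026} call an algorithm \emph{behavior-consistent} when the action distributions of independent runs are close, and they propose entropy regularization as a way to achieve this. Their main result, Theorem~4.1, states that two Boltzmann policies are within KL divergence $2\kappa$ at a state $s$ if they share a temperature of at least $\|Q^{(1)}(s,\cdot)-Q^{(2)}(s,\cdot)\|_\infty/\kappa$. Their Theorem~4.2 adds that two soft value iterations coupled through this temperature approach $Q^\star$, up to an entropy bias.

These results assume exact Bellman backups, and they give each run access to the other run's $Q$-function. They leave open how much consistency can be guaranteed, and at what loss of return, when each run sees only its own finite sample.

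One answer is to estimate $Q^\star$ accurately and fix the temperature in advance. \citet{karbasi2023} take this route. With effective horizon $H=1/(1-\gamma)$, they obtain $\eps$-optimal policies at divergence $\kappa$ from $\widetilde O(SAH^5/(\eps^2\kappa^2))$ samples. The KL divergence between Boltzmann policies is known to be quadratic in the $Q$-disagreement \citep{cesar2021,wu2026}, which sharpens the theorem of Hussing et al.\ and saves one factor of $1/\kappa$. The factor $H^5$ remains, although $H^3$ suffices when consistency is not required. We show that no other rule for turning $Q$-values into action probabilities can close this gap on the strength of a sup-norm disagreement bound alone.

We close it with a different mechanism, which we call Bagged Occupancies with Restarts (BOR). Table~\ref{tab:rates} compares the rates. \textbf{Our contributions are:}
\begin{enumerate}[leftmargin=16pt,itemsep=1pt,topsep=3pt]
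\item We prove KL and likelihood-ratio control at every state for fully independent runs, with near-optimality from every state, using $\widetilde O(SAH^3/(\eps^2\kappa))$ samples (Theorem~\ref{thm:upper}).
\item We prove a lower bound for adaptive algorithms that matches up to logarithms (Theorem~\ref{thm:lower}).
\item We develop two general tools: a dimension-free multiplicative concentration bound for bagging (Lemma~\ref{lem:bag}), and a condition under which a policy read off an occupancy measure is good from every starting state (Lemma~\ref{lem:restart}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{ll}
\toprule
Method & Samples per run\\
\midrule
Disagreement-scaled temperature \citep{hussing2026} & needs exact backups and coupled runs\\
Softmax of an estimate of $Q^\star$ \citep{karbasi2023} & $\widetilde O(SAH^5/(\eps^2\kappa^2))$\\
The same, combined with the quadratic KL bound & $\widetilde O(SAH^5/(\eps^2\kappa))$\\
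BOR (Theorem~\ref{thm:upper}) & $\widetilde O(SAH^3/(\eps^2\kappa))$\\
Any algorithm (Theorem~\ref{thm:lower}) & $\Omega(SAH^3/(\eps^2\kappa))$\\
\bottomrule
\end{tabular}
\caption{\textbf{Consistency costs a factor $1/\kappa$ and no power of the horizon.} Sample sizes for $\eps$-optimal policies with cross-run KL divergence at most $\kappa$.}
\label{tab:rates}
\end{table}

\section{Preliminaries}

We work with a Markov decision process (MDP) with $S\ge2$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$, an unknown transition kernel $P$, and discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$ and $(PV)(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$. Policies are stationary and may be stochastic. The functions $V^\pi$, $V^\star$ and $Q^\star$ are the usual unregularized values. The notation $\widetilde O$ hides factors that are polylogarithmic in the problem parameters and in the inverse failure probability.

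\paragraph{Sampling model.}
A generative model \citep{kearns1998} answers a query $(s,a)$ with an independent sample from $P(\cdot\mid s,a)$. Queries may be adaptive. Different runs receive independent samples and use independent internal randomness.

\paragraph{Occupancy measures.}
For a policy $\pi$, let
\[
G^\pi(x;s,a)=\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi(s_t=s,\,a_t=a\mid s_0=x).
\]
We view $G^\pi$ as an $S\times SA$ matrix. Its rows sum to $H$, and $V^\pi=G^\pi r$. For every function $V$ on states, telescoping gives
\begin{equation}\label{eq:flow}
\sum_{s,a}G^\pi(x;s,a)\bigl[V(s)-\gamma(PV)(s,a)\bigr]=V(x).
\end{equation}
For a nonnegative row vector $\nu$ on states, $|\nu|$ denotes its total mass. The normalized state occupancy from an initial distribution $\mu_0$ is $d^\pi(s)=H^{-1}\sum_a(\mu_0G^\pi)(s,a)$.

\section{Behavior consistency from samples}

Let $\pi^{(1)},\pi^{(2)}$ be the outputs of two runs of an algorithm, and let $\mu=\E[d^{\pi^{(1)}}]$. With KL as the divergence, the consistency measure of \citet[Definition~3.1]{hussing2026} is
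\begin{equation}\label{eq:V}
\mathcal V=\E\sum_s\mu(s)\,\KL\bigl(\pi^{(1)}(\cdot\mid s)\,\|\,\pi^{(2)}(\cdot\mid s)\bigr).
\end{equation}
An algorithm that ignores its data has $\mathcal V=0$, so we ask for the cost of making both $\mathcal V$ and the loss of return small.

\begin{definition}[Sample complexity of behavior-consistent RL]
For given $S,A,\gamma$, let $N^\star(\eps,\kappa)$ be the least $N$ for which some algorithm, given $\mu_0$ and at most $N$ queries, satisfies
\begin{equation}\label{eq:goal}
\E\bigl[\mu_0(V^\star-V^{\pi^{(1)}})\bigr]\le\eps
\qquad\text{and}\qquad \mathcal V\le\kappa
\end{equation}
for every MDP and every $\mu_0$.
\end{definition}

Both requirements in \eqref{eq:goal} are averages over states. Our lower bound holds for these weak requirements. Our upper bound meets the stronger ones in which the averages are replaced by maxima.

\section{Consistency without a shared temperature}

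We begin with the limit of arguments based on $Q$-disagreement. The next statement covers the Boltzmann rule at any fixed temperature, as well as every other rule that maps a run's action values at a state to action probabilities.

\begin{restatable}[The price of sup-norm disagreement]{proposition}{barrier}\label{prop:barrier}
Let $0<\kappa\le1/8$ and $0<\Delta\le\sqrt\kappa$. Let $\Phi$ map $\R^2$ to distributions on two actions, with $\KL(\Phi(q)\|\Phi(q'))\le\kappa$ whenever $\|q-q'\|_\infty\le\Delta$. Then there is a one-state MDP in which the policy $\Phi(Q^\star)$ loses at least $H\Delta/(23\sqrt\kappa)$ in return.
\end{restatable}

\emph{Proof sketch} (full proof in Appendix~\ref{app:barrier}). Start from a tie and lower one action's value in steps of $\Delta$. By Pinsker's inequality, that action keeps constant probability for about $1/\sqrt\kappa$ steps. \qed

\medskip
An argument of this kind therefore needs $\Delta=O(\eps\sqrt\kappa/H)$. Estimating $Q^\star$ to accuracy $\Delta$ takes $\widetilde O(SAH^3/\Delta^2)$ samples \citep{azar2013}, which explains the $H^5$ in Table~\ref{tab:rates}. Our main theorem avoids this loss by using the independence of the sampling errors in addition to their size.

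\begin{restatable}[Pairwise control for independent runs]{theorem}{upperthm}\label{thm:upper}
Let $\eps,\rho,\delta\in(0,1]$. A run of BOR makes at most
\[
O\left(\frac{SAH^3}{\eps^2\rho^2}\,\log^4(4S)\,\log^3\frac{2SAH}{\eps\rho\delta}\right)
\]
queries. With probability at least $1-\delta$, the outputs of two independent runs satisfy
\[
\max_{i\in\{1,2\}}\|V^\star-V^{\pi^{(i)}}\|_\infty\le\eps
\qquad\text{and}\qquad
\max_{s,a}\left|\log\frac{\pi^{(1)}(a\mid s)}{\pi^{(2)}(a\mid s)}\right|\le\rho .
\]
On this event, $\KL(\pi^{(1)}(\cdot\mid s)\|\pi^{(2)}(\cdot\mid s))\le\rho^2/2$ for every state $s$.
\end{restatable}

\emph{Proof sketch} (algorithm in Section~\ref{sec:alg}, full proof in Appendix~\ref{app:upper}). We plan on a random $p$-fraction of the data, with slightly perturbed rewards. Adding one transition changes the law of the resulting $Q$-function by at most a factor of two. We show that this forces the average over subsamples of any polynomially bounded positive statistic to agree across datasets, up to relative error $\widetilde O(\sqrt p)$. We apply this to occupancy measures, whose ratios define the output policy. Since each subsample needs $\widetilde O(H^3/\eps^2)$ transitions per pair, taking $p\approx\rho^2$ gives the rate. Finally, we start rollouts in proportion to the regret incurred at each state. An exponential potential then shows that the output is near-optimal from all states. \qed

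\medskip
Taking $\rho=\sqrt{2\kappa}$ gives the rate in Table~\ref{tab:rates}. The ratio bound also makes every R\'enyi divergence at most $\rho$. Thus Theorem~\ref{thm:upper} improves the approximate-replicability bound $\widetilde O(SAH^5/(\eps^2\rho^2))$ of \citet{karbasi2023} by a factor $H^2$, with the same sampling model and the same notion of optimality. No further polynomial improvement is possible.

\begin{restatable}[Lower bound for adaptive algorithms]{theorem}{lowerthm}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for all $S,A\ge2$, $\gamma\ge1/2$, $0<\eps\le H/2048$ and $0<\kappa\le1/8$,
\[
N^\star(\eps,\kappa)\ge c_0\,\frac{SAH^3}{\eps^2\kappa}.
\]
The same holds if KL is replaced in \eqref{eq:V} by the squared Hellinger distance $\sum_a\bigl(\sqrt{\pi^{(1)}(a\mid s)}-\sqrt{\pi^{(2)}(a\mid s)}\bigr)^2$.
\end{restatable}

\emph{Proof sketch} (full proof in Appendix~\ref{app:lower}). We consider a cube of MDPs and map each one to the expected square root of the output policy. Near-optimality and Brouwer's theorem force the image of some high-dimensional face to have large volume. Consistency and a Cram\'er--Rao argument bound the Jacobian determinant, however the queries are allocated. Comparing the two gives the bound. \qed

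\medskip
The squared Hellinger distance is at most $2$. Hence, after adjusting constants, Theorem~\ref{thm:lower} also applies to guarantees that hold with probability $1-\delta$ for $\delta\le\min\{\kappa,\eps/H\}$. Together, the two theorems determine the minimax rate (Appendix~\ref{app:cor}).

\begin{restatable}[Minimax rate]{corollary}{ratecor}\label{cor:rate}
For $S,A\ge2$, $\gamma\ge1/2$, $0<\eps\le\min\{1,H/2048\}$ and $0<\kappa\le1/8$,
\[
N^\star(\eps,\kappa)=\widetilde\Theta\left(\frac{SA}{(1-\gamma)^3\eps^2\kappa}\right).
\]
\end{restatable}

\section{Behavioral consistency via bagged occupancies}\label{sec:alg}

BOR has two parts: a randomized planner, and a procedure that merges many of its plans into one policy. With $C_0$ a sufficiently large absolute constant, the parameters are
\begin{gather*}
L=C_0\log\frac{2SAH}{\eps\rho\delta},\qquad
\beta=\frac{\eps}{130\log(4S)},\qquad
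T=\lceil\log_2S\rceil,\qquad
\tau=\frac{\rho}{12(T+1)},\qquad
\sigma=\frac{\beta}{2HL},\\
m=\left\lceil\frac{512H^3L}{\beta^2}\right\rceil,\qquad
p=\Bigl(\frac{\tau}{64L}\Bigr)^2,\qquad
n=\left\lceil\frac{2m}{p}\right\rceil,\qquad
K=\left\lceil\frac{512SAH^2L}{\tau^2}\right\rceil .
\end{gather*}

\subsection{A randomized planner}

For $Q\in\R^{SA}$, define its value, its gaps, and a strictly positive version of its gaps by
\[
V_Q(s)=\max_aQ(s,a),\qquad g_Q(s,a)=V_Q(s)-Q(s,a),\qquad c_Q(s,a)=g_Q(s,a)+\beta/H .
\]
Let $W_Q$ be $V_Q$ clipped to $[-2H,2H]$. Given a dataset $X$ of $n$ transitions from each pair, the subroutine $\textsc{Draw}(X)$ does the following. It makes no new queries.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Keep each transition independently with probability $p$. If $k(s,a,s')$ counts the kept transitions, set $\widehat P(s'\mid s,a)=k(s,a,s')/\max\{m,\sum_xk(s,a,x)\}$.
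\item Draw independent Laplace variables $z(s,a)$ with density proportional to $e^{-|z|/\sigma}$.
\item Return the unique fixed point of the $\gamma$-contraction $Q\mapsto r+z+\gamma\widehat PW_Q$.
\end{enumerate}
We turn $Q$ into a policy $\pi_Q$ by inverse gap weighting \citep{abe1999,foster2020}. Every action other than the first maximizer of $Q(s,\cdot)$ receives probability $\beta/(AHc_Q(s,a))\le1/A$, and the first maximizer receives the rest. Consequently, for all $s$ and $a$,
\begin{equation}\label{eq:igw}
\frac{\beta}{AH\,c_Q(s,a)}\le\pi_Q(a\mid s)\le\frac{\beta}{H\,c_Q(s,a)},
\qquad\quad
\sum_a\pi_Q(a\mid s)g_Q(s,a)\le\frac\beta H .
\end{equation}

\subsection{From many plans to one policy}

Averaging near-optimal policies state by state can multiply their regret by $H$. For example, if one policy pays a small cost to move from $x$ to $y$ and another pays to move from $y$ to $x$, their average pays repeatedly. Averaging occupancy measures preserves the return, but only from the initial distribution that defines them. BOR therefore also adapts the initial distribution, by adding starting mass at the states where gaps are paid.

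\begin{enumerate}[itemsep=2pt]
\item Query every pair $n$ times to form $X$.
\item Let $c$ be the average of $c_Q$ over $K$ independent calls of $\textsc{Draw}(X)$. Set $\nu_0=\one$, the all-ones vector.
\item For $j=0,\dots,T$, run $K$ independent episodes. Episode $k$ takes a fresh $Q_k=\textsc{Draw}(X)$ and starts from a state drawn from $\nu_j/|\nu_j|$. At each visited state it stops with probability $1-\gamma$, and otherwise takes one step of $\pi_{Q_k}$ using the generative model. With $N_k(s)$ its number of visits to $s$, set
\[
D_j(s,a)=\frac{|\nu_j|}{K}\sum_{k=1}^KN_k(s)\,\pi_{Q_k}(a\mid s),
\qquad
\nu_{j+1}(s)=1+\frac1{16\beta}\sum_aD_j(s,a)\,c(s,a).
\]
\item Return $\pi(a\mid s)=D_T(s,a)/\sum_{a'}D_T(s,a')$.
\end{enumerate}
As a safeguard, the run returns the uniform policy if an episode would need more than $HL$ queries, or if some entry in Step~4 is undefined or smaller than $\pi_{\min}=\beta/(5AH^2)$.

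\subsection{Limitations}

Our results concern finite MDPs with a generative model. They do not analyze the deep RL method of \citet{hussing2026}, and we report no experiments. BOR solves $\widetilde O(SAH^2/\rho^2)$ empirical planning problems, and its constants and logarithmic factors are not optimized. In particular, its dependence on $\log(1/\delta)$ is cubic, whereas that of \citet{karbasi2023} is linear. We do not determine the rate for $\eps>1$. Finally, Proposition~\ref{prop:barrier} limits arguments based on sup-norm disagreement; it is not a lower bound for every entropy-regularized algorithm.

\section{Related work}

\textbf{Stability of Boltzmann policies.}
Sharper forms of the KL bound of \citet{hussing2026} are known. The quadratic bound follows from the analysis of bounded-range mechanisms in differential privacy \citep{cesar2021}, and \citet[Lemma~1]{wu2026} state it for softmax outputs. \citet{epasto2020} prove optimal trade-offs between approximation and smoothness for soft-max functions, and Proposition~\ref{prop:barrier} is an elementary statement in that spirit.

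\smallskip\noindent
\textbf{Replicability.}
Exact replicability \citep{impagliazzo2022} asks for identical outputs under a shared seed. In RL it has been studied by \citet{eaton2023}, \citet{karbasi2023} and \citet{hopkins2025}; the last of these obtain upper and lower bounds quadratic in $S$. The closest earlier result to ours is the approximate-replicability theorem of \citet{karbasi2023}, which needs no shared seed. Our lower bound builds on the derivative argument for a single coin in \citet{impagliazzo2022}. Topological arguments were used for list replicability by \citet{chase2023} and \citet{dixon2023}.

\smallskip\noindent
\textbf{Bagging and privacy.}
Bagging is due to \citet{breiman1996}. \citet{soloff2024} show that it makes any bounded statistic additively stable under deletion of a data point. We need relative error across independent datasets, and for this we require the base algorithm to be differentially private. \citet{bun2023} combine privacy with subsampling to obtain replicability at a quadratic cost in samples. Lemma~\ref{lem:bag} costs only logarithms because it concerns one fixed statistic at a time. Its first step follows the entropic proof of Chang's inequality \citep{impagliazzo2014}. The change of variables in Lemma~\ref{lem:dp} is that of objective perturbation \citep{chaudhuri2011}.

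\smallskip\noindent
\textbf{RL with a generative model.}
Without consistency, the minimax rate is $\widetilde\Theta(SAH^3/\eps^2)$; see \citet{zurek2026} for the sharp form. Lemma~\ref{lem:acc} adapts the total-variance argument of \citet{azar2013} and the leave-one-out construction of \citet{agarwal2020}. \citet{li2020} perturb rewards before planning, in their case to separate the optimal action from the others. The conversion of a mixture of policies into a stationary policy with the same occupancy measure is classical \citep{puterman1994}.

\section{Conclusion}

Independent runs can agree on every action probability at every state without any coordination. In tabular MDPs with a generative model, a KL tolerance $\kappa$ multiplies the minimax sample complexity by $1/\kappa$, up to logarithms. The additional factor $H^2$ in temperature-based guarantees is avoidable. It remains open whether comparable guarantees hold when the learner must explore, and whether occupancy averaging can be made practical with function approximation.

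\appendix
\section{Proofs}

Inequalities between vectors are entrywise. For positive quantities, $u\approx_tv$ means $e^{-t}v\le u\le e^tv$. This relation is preserved by nonnegative linear combinations, and the tolerances add under products, quotients and chaining.

Besides the usual Chernoff, Hoeffding and Bernstein bounds, we use two results from \citet[Theorems~6.6 and~2.10]{blm2013}.
\begin{itemize}[leftmargin=14pt]
\item \emph{Modified log-Sobolev inequality.} Let $Z$ be a bounded function of independent variables $(X_i)$, and let $Z_i$ be any function of $(X_j)_{j\ne i}$. With $\phi(x)=e^x-x-1$, for every real $\lambda$,
\begin{equation}\label{eq:lsi}
\lambda\E[Ze^{\lambda Z}]-\E[e^{\lambda Z}]\log\E[e^{\lambda Z}]\le\sum_i\E\bigl[e^{\lambda Z}\phi(-\lambda(Z-Z_i))\bigr].
\end{equation}
\item \emph{Bernstein's inequality in moment form.} Let $Y\ge0$ have mean $F$, with $\E Y^k\le k!\,B^{k-1}F$ for all integers $k\ge2$. With probability at least $1-2e^{-L}$, the average $\overline Y$ of $K$ independent copies satisfies
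\begin{equation}\label{eq:bern}
|\overline Y-F|\le2\sqrt{BFL/K}+BL/K .
\end{equation}
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

\barrier*
\begin{proof}
By relabeling, assume that $\Phi(H,H)$ gives action $2$ probability at least $1/2$. Let $j=\lfloor(8\kappa)^{-1/2}\rfloor$, so that $j\ge\frac12(8\kappa)^{-1/2}$ and $j\Delta\le1$. With rewards $(1,1-j\Delta)$ we have $Q^\star=(H,H-j\Delta)$. Applying Pinsker's inequality $j$ times shows that $\Phi(Q^\star)$ gives action $2$ probability at least $1/2-j\sqrt{\kappa/2}\ge1/4$. The loss is therefore at least $Hj\Delta/4\ge H\Delta/(23\sqrt\kappa)$.
\end{proof}

\subsection{Two general lemmas}

\begin{lemma}[Multiplicative concentration under bagging]\label{lem:bag}
Let $X=(X_i)$ be a finite family of independent random variables. Let $\mathcal O$ be a randomized algorithm whose input is an indexed subfamily $x_I$. Suppose that for all $x$, $I$ and $i\notin I$, the probabilities of any event under $\mathcal O(x_I)$ and $\mathcal O(x_{I\cup\{i\}})$ are within a factor $2$ of each other. Let $I$ contain each index independently with probability $p\le1/3$. Let $f$ take values in $[e^{-L},1]$, and set $U(X)=\E[f(\mathcal O(X_I))\mid X]$. Then
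\[
\Pr\bigl(|\log U-\E\log U|>16L\sqrt p\,\bigr)\le2e^{-L}.
\]
\end{lemma}

\begin{proof}
Fix $X$, and let $F(I)$ be the expectation of $f(\mathcal O(X_I))$ given $X$ and $I$. Put $U_i^0=\E[F(I)\mid i\notin I]$, $U_i^1=\E[F(I)\mid i\in I]$ and $t_i=U_i^1/U_i^0-1$. The hypothesis gives $t_i\in[-1/2,1]$. Also $U=U_i^0(1+pt_i)$, and $U_i^0$ does not depend on $X_i$.

Tilt the law of $I$ by the density $F/U\le e^L$. The tilted law has KL divergence at most $L$ from the original one, and it includes $i$ with probability $w_i=p(1+t_i)/(1+pt_i)$. The original law is a product, so superadditivity of relative entropy gives $\sum_i\mathrm{kl}(w_i\|p)\le L$, where $\mathrm{kl}$ is the Bernoulli divergence. We have $w_i\le2p$ and
\[
|w_i-p|=\frac{p(1-p)|t_i|}{1+pt_i}\ge\frac{p|t_i|}2 .
\]
Since $\mathrm{kl}(w\|p)\ge(w-p)^2/(2\max\{w,p\})$, it follows that $\sum_ipt_i^2\le16L$.

Let $Z=\log U$ and $Z_i=\log U_i^0$. Then $Z-Z_i=\log(1+pt_i)$ has absolute value at most $\min\{p,2p|t_i|\}$. Hence, for every $X$,
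\[
\sum_i(Z-Z_i)^2\le v:=64pL .
\]
We have $\phi(x)\le x^2$ for $|x|\le1$. So for $|\lambda|\le1/p$, the right side of \eqref{eq:lsi} is at most $v\lambda^2\E e^{\lambda Z}$. Equivalently, $\frac{d}{d\lambda}\bigl(\lambda^{-1}\log\E e^{\lambda Z}\bigr)\le v$. Integrating from $0$ gives $\log\E e^{\lambda(Z-\E Z)}\le v\lambda^2$ for $|\lambda|\le1/p$. Markov's inequality with $\lambda=\pm1/(8\sqrt p)$ bounds each tail by $e^{L-2L}$.
\end{proof}

\begin{lemma}[Restarting where cost is paid]\label{lem:restart}
Let $\nu>0$ be a vector on states. Let $F>0$ be an average of vectors $\nu G^{\pi'}$ over policies $\pi'$. Let $c\ge0$ and $D>0$ be functions on state--action pairs, and let $b>0$. Suppose that for every $s$,
\[
\sum_aD(s,a)c(s,a)\le b\,\nu(s)
\qquad\text{and}\qquad
\sum_a\frac{(D(s,a)-F(s,a))^2}{F(s,a)}\le\frac{\nu(s)}4 .
\]
Then the policy $\pi(a\mid s)\propto D(s,a)$ satisfies $(G^\pi c)(s)\le4b\log(2|\nu|/\nu(s))$ for every $s$.
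\end{lemma}

\begin{proof}
Let $W=G^\pi c/(4b)$, $\psi=e^W$ and $y(s,a)=\gamma(PW)(s,a)-W(s)$. Jensen's inequality gives $\gamma P\psi+(1-\gamma)\ge e^{\gamma PW}$. Applying \eqref{eq:flow} to $\psi-1$ and averaging, we get
\begin{equation}\label{eq:pot}
\nu\psi-|\nu|=\sum_{s,a}F(s,a)\bigl[\psi(s)-\gamma(P\psi)(s,a)-(1-\gamma)\bigr]
\le\sum_s\psi(s)\sum_aF(s,a)\bigl(1-e^{y(s,a)}\bigr).
\end{equation}
For positive numbers $F$ and $D$, maximizing over real $y$ shows that
\[
F(1-e^y)+Dy\le F-D+D\log(D/F)\le(D-F)^2/F .
\]
The Bellman equation of $\pi$ reads $-\sum_aD(s,a)y(s,a)=\sum_aD(s,a)c(s,a)/(4b)$, and this is at most $\nu(s)/4$. The inner sum in \eqref{eq:pot} is therefore at most $\nu(s)/4+\nu(s)/4$. Thus $\nu\psi-|\nu|\le\nu\psi/2$, and so $\nu(s)e^{W(s)}\le\nu\psi\le2|\nu|$.
\end{proof}

\subsection{Properties of the planner}

\begin{lemma}[Stability]\label{lem:dp}
Adding one transition to any set of kept transitions changes the density of the output of Steps (b) and (c) of \textsc{Draw} by a factor in $[1/2,2]$, almost everywhere.
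\end{lemma}

\begin{proof}
Fix the kept transitions, and note that the rows of $\widehat P$ sum to at most $1$. The map $\Psi(Q)=Q-r-\gamma\widehat PW_Q$ is a bijection of $\R^{SA}$ by the contraction property, and the output is $\Psi^{-1}(z)$. The map $Q\mapsto W_Q$ is affine on each of finitely many polyhedra that do not depend on $\widehat P$. Each row of its Jacobian $E_Q$ is zero or a coordinate vector. So the output has density
\[
(2\sigma)^{-SA}\exp\bigl(-\|\Psi(Q)\|_1/\sigma\bigr)\,\bigl|\det(\mathrm{Id}-\gamma\widehat PE_Q)\bigr| ,
\]
and $\|(\mathrm{Id}-\gamma\widehat PE_Q)^{-1}\|_{\infty\to\infty}\le H$.

Adding or removing a transition at $(s,a)$ changes only row $(s,a)$ of $\widehat P$, by a vector $u$ with $\|u\|_1\le2/m$. At a fixed $Q$, this changes one coordinate of $\Psi(Q)$, by at most $4H/m$. By the rank-one update formula, it multiplies the determinant by
\[
1-\gamma\,u^\top E_Q(\mathrm{Id}-\gamma\widehat PE_Q)^{-1}\mathbf e_{s,a},
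\]
where $\mathbf e_{s,a}$ is a coordinate vector. This factor has absolute value at most $1+2H/m$. In either direction, the density ratio is thus at most $\exp(4H/(m\sigma)+2H/m)$. This is at most $2$, because $m\ge m\sigma\ge256H$.
\end{proof}

Let $e_Q=Q-r-\gamma PV_Q$ be the Bellman residual in the true MDP. Call $Q$ \emph{good} if $G^\pi|e_Q|\le\beta$ for every policy $\pi$, and \emph{bad} otherwise. This property depends only on $Q$ and the true MDP.

\begin{lemma}[Accuracy]\label{lem:acc}
Over the randomness of both $X$ and the call, $\textsc{Draw}(X)$ is bad with probability at most $q_0=12SAm\,e^{-L}$.
\end{lemma}

\begin{proof}
Except with probability $SA(e^{-m/4}+e^{-L})\le2SAe^{-L}$, every pair keeps at least $m$ transitions and $\|z\|_\infty\le\beta/(2H)$. Condition on kept indices and noise with these properties; they are independent of $X$. The optimal $Q$-function of the MDP $(\widehat P,r+z)$ is bounded by $2H$ in absolute value. So clipping is inactive, and this function is the output $Q$. Write $V=V_Q$, so that $e_Q=z+\gamma(\widehat P-P)V$. For a function $W$ on states, let $\Var_P(W)(s,a)$ be its variance under $P(\cdot\mid s,a)$.

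\emph{Leave-one-out bound.} For a state $s$ and $u\in[-2H,2H]$, let $W^{s,u}$ be the unique solution of
\[
W(s)=u,\qquad W(x)=\max_a\,(r+z+\gamma\widehat PW)(x,a)\quad(x\ne s).
\]
It is bounded by $2H$, is $1$-Lipschitz in $u$ in the sup norm, and is independent of the transitions sampled at $s$. Moreover $V=W^{s,V(s)}$. Take a grid of $4m+1$ values of $u$ with spacing $H/m$. By Bernstein's inequality, except with probability $2SA(4m+1)e^{-L}$, every pair $(s,a)$ and every grid point $u$ satisfy
\[
|(\widehat P-P)W^{s,u}|(s,a)\le\sqrt{2L\Var_P(W^{s,u})(s,a)/m}+3HL/m .
\]
Passing from the nearest grid point to $u=V(s)$ changes the left side by at most $2H/m$ and the standard deviation by at most $H/m$. Hence
\begin{equation}\label{eq:res}
|e_Q|\le\frac\beta{2H}+\gamma\sqrt{\frac{2L\Var_P(V)}m}+\frac{6HL}m .
\end{equation}
Since $\Var_P(V)\le4H^2$, this gives in particular $|e_Q|\le1$. The failure probabilities sum to at most $q_0$.

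\emph{Total variance.} Fix any $\pi$, and let $y(s,a)=V(s)-\gamma(PV)(s,a)$. Then $y=g_Q+r+e_Q\ge-1$, so $|y|\le y+2$. By \eqref{eq:flow}, $G^\pi|y|\le V+2H\le4H$. Next,
\[
\gamma^2\Var_P(V)(s,a)\le\gamma(PV^2)(s,a)-\bigl(V(s)-y(s,a)\bigr)^2\le\gamma(PV^2)(s,a)-V(s)^2+4H|y(s,a)| .
\]
Applying \eqref{eq:flow} to $V^2$ gives $G^\pi(\gamma^2\Var_P(V))\le16H^2$. By \eqref{eq:res} and Cauchy--Schwarz,
\[
G^\pi|e_Q|\le\frac\beta2+\sqrt{\frac{32H^3L}m}+\frac{6H^2L}m\le\beta .\qedhere
\]
\end{proof}

\begin{lemma}[Consequences of accuracy]\label{lem:good}
Let $Q$ and $Q'$ be good. Then
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $V^\star-V^\pi\le G^\pi c_Q+2\beta$ for every policy $\pi$;
\item $G^{\pi_Q}c_{Q'}\le6\beta$;
\item $\beta/H\le c_Q\le5H$ and $c_{Q'}\le7Hc_Q$;
\item $\pi_Q\ge\pi_{\min}$ and $\pi_Q\le7AH\,\pi_{Q'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, $V_Q-V^\pi=G^\pi(g_Q+e_Q)$ for every $\pi$. Taking $\pi$ greedy for $Q$ gives $V_Q\le V^\star+\beta$, and taking $\pi$ optimal gives $V_Q\ge V^\star-\beta$. Therefore
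\[
\bigl|G^\pi g_Q-(V^\star-V^\pi)\bigr|\le2\beta\qquad\text{for every }\pi,
\]
which implies (i). Using this for both $Q$ and $Q'$, and then \eqref{eq:igw}, we get $G^{\pi_Q}g_{Q'}\le G^{\pi_Q}g_Q+4\beta\le5\beta$. This implies (ii).

A policy that takes action $a$ at $s$ shows that $|e_Q(s,a)|\le\beta$. Hence $|Q-Q^\star|\le2\beta$ and $|g_Q-g_{Q^\star}|\le3\beta$. So $c_Q\le H+4\beta\le5H$ and $c_{Q'}\le c_Q+6\beta\le7Hc_Q$, which is (iii). Part (iv) follows from (iii) and \eqref{eq:igw}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\upperthm*
\begin{proof}
A run makes at most $SAn+(T+1)KHL$ queries, which is within the stated bound. We collect the failure probabilities in Step~6.

\emph{Step 1: reduction to good draws.} Let $\eta=\beta/(10SAH^3)$. For large $C_0$ we have $\eta\ge e^{-L}$. Call $X$ \emph{regular} if, given $X$, a draw is bad with probability at most $\tau\eta/8$. By Lemma~\ref{lem:acc} and Markov's inequality, $X$ is regular except with probability $8q_0/(\tau\eta)$.

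For regular $X$, let $\mathcal L_X$ be the law of $\textsc{Draw}(X)$ conditioned on being good, and define
\[
\bar c=\E_{Q\sim\mathcal L_X}[c_Q],\qquad \bar G=\E_{Q\sim\mathcal L_X}[G^{\pi_Q}].
\]
Lemma~\ref{lem:good}(ii) gives $\bar G\bar c\le6\beta$. We analyze a modified run, in which episodes are not capped and each bad draw is replaced by an independent sample from $\mathcal L_X$. Given $X$, its draws are i.i.d.\ with law $\mathcal L_X$. The probability that a modification takes effect is at most $(T+2)Kq_0+(T+1)Ke^{-L}$.

\emph{Step 2: Monte Carlo error.} Write $F_j=\nu_j\bar G$. We claim that, except with probability $2(T+2)SAe^{-L}$, for all $j\le T$ and all $s$,
\begin{equation}\label{eq:mc}
c\approx_\tau\bar c,\qquad|\nu_j|\le2S,\qquad D_j\approx_\tau F_j,\qquad
\sum_a\frac{(D_j(s,a)-F_j(s,a))^2}{F_j(s,a)}\le\frac14 .
\end{equation}
If $B\le14SAH^2F$ in \eqref{eq:bern}, then $BL/K\le\tau^2F/36$. In that case \eqref{eq:bern} gives
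\begin{equation}\label{eq:rel}
|\overline Y-F|\le3\sqrt{BFL/K}\le\tau F/2,\qquad\text{and so}\qquad\overline Y\approx_\tau F .
\end{equation}
By Lemma~\ref{lem:good}(iii), this applies to $Y=c_Q(s,a)$ with $B=7H\bar c(s,a)$. Thus $c\approx_\tau\bar c$.

We prove the other claims by induction, starting from $|\nu_0|=S$. Condition on everything before round $j$, and suppose that $|\nu_j|\le2S$. Then $D_j(s,a)$ is the average of $K$ independent copies of $Y=|\nu_j|N(s)\pi_Q(a\mid s)$, whose mean is $F_j(s,a)$. Given $Q$ and the event $N(s)\ge1$, the count $N(s)$ is geometric with some mean $h\le H$, so its $k$th moment is at most $k!\,h^k$. It follows that
\[
\E[N(s)^k\mid Q]\le k!\,H^{k-1}\E[N(s)\mid Q].
\]
The moment condition therefore holds with $B=2SH\pi^+$, where $\pi^+$ is the supremum of $\pi_Q(a\mid s)$ over good $Q$. Since $\nu_j(s)\ge1$, Lemma~\ref{lem:good}(iv) gives $F_j(s,a)\ge\pi^+/(7AH)$. Hence $B\le14SAH^2F_j(s,a)$, and \eqref{eq:rel} applies. It gives $D_j\approx_\tau F_j$, and it bounds the sum in \eqref{eq:mc} by $18SAHL/K\le1/4$. Finally,
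\[
|\nu_{j+1}|\le S+\frac{e^{2\tau}\,\nu_j\bar G\bar c}{16\beta}\le S+\frac{|\nu_j|}2\le2S,
\]
which completes the induction.

On this event $D_T>0$, and the output $\pi(\cdot\mid s)$ is a convex combination of distributions $\pi_Q(\cdot\mid s)$ with $Q$ good. So $\pi\ge\pi_{\min}$, and the safeguard in Step~4 of the algorithm is not triggered.

\emph{Step 3: near-optimality from every state.} Define the nonnegative matrix
\[
M(x,s)=\frac1{16\beta}\sum_a\bar G(x;s,a)\,\bar c(s,a),
\]
whose rows sum to at most $1/2$. Let $\bar\nu_0=\one$ and $\bar\nu_{j+1}=\one+\bar\nu_jM$. By \eqref{eq:mc} and induction, $\nu_j\approx_{2j\tau}\bar\nu_j$. The vector $\bar\nu_{T+1}-\bar\nu_T=\one M^{T+1}$ has total mass at most $S2^{-T-1}\le1$. Hence $\bar\nu_TM=\bar\nu_{T+1}-\one\le\bar\nu_T$, and
\[
\sum_aD_T(s,a)\bar c(s,a)\le16\beta e^{\tau}(\nu_TM)(s)\le16\beta e^{(4T+1)\tau}\nu_T(s)\le32\beta\,\nu_T(s).
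\]
By this bound, \eqref{eq:mc} and $\nu_T\ge\one$, Lemma~\ref{lem:restart} applies to $(\nu_T,F_T,\bar c,D_T)$ with $b=32\beta$. It gives $G^\pi\bar c\le128\beta\log(4S)$. With $\pi$ held fixed, average Lemma~\ref{lem:good}(i) over $Q\sim\mathcal L_X$ to obtain
\[
V^\star-V^\pi\le128\beta\log(4S)+2\beta\le\eps .
\]

\emph{Step 4: the averages agree across datasets.} For each state $x$, let $w_x$ be the equal mixture of the point mass at $x$ and the uniform distribution. Consider the at most $2S^2A$ functions defined on good $Q$ by
\[
f(Q)=\frac{c_Q(s,a)}{5H}\qquad\text{or}\qquad f(Q)=\frac{(w_xG^{\pi_Q})(s,a)}H ,
\]
and equal to $1$ on bad $Q$. They do not depend on the data. They take values in $[\eta,1]$, by Lemma~\ref{lem:good} and the bound $(w_xG^{\pi_Q})(s,a)\ge\pi_{\min}/(2S)$.

By Lemma~\ref{lem:dp}, Lemma~\ref{lem:bag} applies to $U_f(X)=\E[f(\textsc{Draw}(X))\mid X]$. Except with probability $4S^2Ae^{-L}$ per run, each $\log U_f(X)$ is within $16L\sqrt p=\tau/4$ of a constant that is the same for both runs. For regular $X$ we also have $U_f(X)\approx_{\tau/8}\E_{\mathcal L_X}f$. Marking the second run with primes, we conclude that $\bar c\approx_\tau\bar c'$ and $w_x\bar G\approx_\tau w_x\bar G'$ for all $x$.

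If $\nu\ge\one$ and $|\nu|\le2S$, then $\nu=\sum_x(2\nu(x)-|\nu|/S)\,w_x$ has nonnegative coefficients. Thus $\nu\bar G\approx_\tau\nu\bar G'$ for all such $\nu$ simultaneously.

\emph{Step 5: the outputs agree.} Steps~2 and~4 give $c\approx_{3\tau}c'$. Suppose that $\nu_j\approx_{6j\tau}\nu_j'$, as is true for $j=0$. Then
\[
D_j\approx_\tau\nu_j\bar G\approx_\tau\nu_j\bar G'\approx_{6j\tau}\nu_j'\bar G'\approx_\tau D_j' ,
\]
and hence $\nu_{j+1}\approx_{6(j+1)\tau}\nu'_{j+1}$. So $D_T\approx_{(6T+3)\tau}D_T'$. Normalizing at most doubles the tolerance, and $2(6T+3)\tau\le\rho$. This proves the ratio bound.

At a fixed state, let $\ell=\log(\pi^{(1)}/\pi^{(2)})\in[-\rho,\rho]$. Hoeffding's lemma gives $1=\E_{\pi^{(1)}}e^{-\ell}\le\exp(-\E_{\pi^{(1)}}\ell+\rho^2/2)$, which is the KL bound.

\emph{Step 6: failure probability.} Put $\Lambda=2SAH/(\eps\rho\delta)\ge8$. The failure probabilities in Steps~1, 2 and~4, for both runs, sum to at most $(\Lambda L)^Ce^{-L}$, where $C$ is an absolute constant independent of $C_0$. Since $L=C_0\log\Lambda$, this is at most $(C_0\Lambda^2)^C\Lambda^{-C_0}$. For large $C_0$ it is at most $1/\Lambda\le\delta$.
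\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\lowerthm*
\begin{proof}
KL dominates the squared Hellinger distance, so it suffices to treat the latter. Fix an algorithm that makes at most $N$ queries and satisfies the Hellinger version of \eqref{eq:goal}. Denote its output by $\pi$. Put
\[
k=S-1,\qquad A'=A-1,\qquad d=kA',\qquad\omega=1024\eps/H\le1/2 .
\]

\emph{Step 1: a cube of MDPs.} There are $k$ live states with reward $1$ and one absorbing state with reward $0$. The initial distribution is uniform on the live states. The actions are $0,1,\dots,A'$. At a live state $x$, action $a$ moves to the absorbing state with probability $q_{xa}=(1+\theta_{xa})/(4H)$, and otherwise stays at $x$. We fix $\theta_{x0}=0$ and let the other $d$ coordinates range over $\Theta=[-\omega,\omega]^d$.

With $\bar\theta_x=\sum_a\pi(a\mid x)\theta_{xa}$, we have
\[
V^\pi(x)=\frac{H}{1+\gamma(1+\bar\theta_x)/4}.
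\]
The denominator lies in $[1,11/8]$ and $\gamma\ge1/2$. Therefore
\[
V^\star(x)-V^\pi(x)\ge\frac H{16}\bigl(\bar\theta_x-\min_a\theta_{xa}\bigr),
\qquad d^\pi(x)=\frac{V^\pi(x)}{kH}\ge\frac1{2k}.
\]
Define $R_x=\E_\theta[\bar\theta_x-\min_a\theta_{xa}]$ and $v_x=\sum_a\Var_\theta\sqrt{\pi(a\mid x)}$. The expected squared Hellinger distance between two runs at $x$ equals $2v_x$. So \eqref{eq:goal} implies, for every $\theta\in\Theta$,
\begin{equation}\label{eq:budget}
\frac1k\sum_xR_x\le\frac{16\eps}H,\qquad\frac1k\sum_xv_x\le\kappa .
\end{equation}
Define $h:\Theta\to\R^d$ by $h_{xa}(\theta)=\E_\theta\sqrt{\pi(a\mid x)}$ for $a\ge1$. There are finitely many transcripts of queries and answers. The probability of each is a product of terms $q_{xa}$ and $1-q_{xa}$, times a factor that is free of $\theta$. Hence $h$ is a polynomial map.

\emph{Step 2: consistency bounds the Jacobian.} Index the coordinates by $i=(x,a)$, and let $\ell_i$ be the derivative in $\theta_i$ of the log-likelihood of the transcript. Each query at $i$ adds to $\ell_i$ a term of conditional mean zero and conditional variance $1/(16H^2q_i(1-q_i))\le1/H$. Each query contributes to at most one score. Hence the $\ell_i$ have mean zero, they are pairwise orthogonal, and $\sum_i\E\ell_i^2\le N/H$.

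We have $\partial_ih_{xa}=\operatorname{Cov}(\sqrt{\pi(a\mid x)},\ell_i)$. Bessel's inequality and \eqref{eq:budget} give
\[
\sum_i\frac{\|\partial_ih\|_2^2}{\E\ell_i^2}\le\sum_xv_x\le k\kappa .
\]
Here we omit the indices with $\E\ell_i^2=0$, for which $\partial_ih=0$. By Cauchy--Schwarz, $\sum_i\|\partial_ih\|_2\le\sqrt{Nk\kappa/H}$. For any set $I$ of at least $d/2$ coordinates, Hadamard's inequality and the AM--GM inequality now give, throughout $\Theta$,
\begin{equation}\label{eq:det}
\left|\det\frac{\partial h_I}{\partial\theta_I}\right|\le\Gamma^{|I|},
\qquad\text{where}\quad\Gamma=\frac2d\sqrt{\frac{Nk\kappa}H}.
\end{equation}

\emph{Step 3: near-optimality forces a large image.} Let $u=1/(4\sqrt{A'})$ and $\mathcal Y=[u,2u]^d$. Fix $y\in\mathcal Y$. By Brouwer's theorem, the map that sends $\theta$ to the coordinatewise projection of $\theta+h(\theta)-y$ onto $\Theta$ has a fixed point. At this point,
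\[
\theta_i<\omega\ \Longrightarrow\ h_i(\theta)\le y_i,
\qquad\qquad
\theta_i>-\omega\ \Longrightarrow\ h_i(\theta)\ge y_i .
\]
Let $\varphi_x$ be the fraction of the $A'$ coordinates at $x$ that equal $\pm\omega$. There are two cases.
\begin{itemize}[leftmargin=14pt]
\item No coordinate at $x$ equals $-\omega$. Each action with $\theta_{xa}=\omega$ has expected probability at least $h_{xa}^2\ge1/(16A')$. Its parameter exceeds the minimum at $x$ by at least $\omega$, because $\theta_{x0}=0$. So $R_x\ge\omega\varphi_x/16$.
\item Some coordinate at $x$ equals $-\omega$. The actions $a\ge1$ with $\theta_{xa}<\omega$ have total expected probability at most $A'(2u)^2+v_x=1/4+v_x$. Every other action has $\theta_{xa}\ge0$. So $R_x\ge\omega(3/4-v_x)$, and $\varphi_x\le1\le\frac43(R_x/\omega+v_x)$.
\end{itemize}
In both cases $\varphi_x\le16R_x/\omega+2v_x$. By \eqref{eq:budget},
\[
\frac1k\sum_x\varphi_x\le\frac{256\eps}{H\omega}+2\kappa\le\frac12 .
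\]
At least half of the coordinates of the fixed point are therefore interior, and $h_i(\theta)=y_i$ for each of them. In other words, for every $y\in\mathcal Y$ there is a face $\mathcal F$ of $\Theta$, possibly $\Theta$ itself, whose set $I$ of free coordinates satisfies $|I|\ge d/2$ and $y_I\in h_I(\mathcal F)$.

\emph{Step 4: comparing volumes.} By \eqref{eq:det} and the area formula, $h_I(\mathcal F)$ has $|I|$-dimensional volume at most $(2\omega\Gamma)^{|I|}$. So the points $y$ with $y_I\in h_I(\mathcal F)$ make up at most a fraction $(2\omega\Gamma/u)^{|I|}$ of $\mathcal Y$. The cube has $3^d$ faces. If $2\omega\Gamma/u<1/9$, these fractions would sum to less than $3^d\,9^{-d/2}=1$, contradicting Step~3. Hence $\Gamma\ge u/(18\omega)$, which rearranges to
\[
N\ge\frac{kA'H}{144^2\,\omega^2\kappa}=\frac{(S-1)(A-1)H^3}{(144\cdot1024)^2\,\eps^2\kappa}.
\]
The bound $(S-1)(A-1)\ge SA/4$ completes the proof.
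\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:cor}

\ratecor*
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, run BOR with accuracy $\eps/2$, with $\rho=\sqrt\kappa$, and with
\[
\delta=\min\left\{\frac{\eps}{2H},\ \frac{\kappa}{2\log(1/\pi_{\min})}\right\}.
\]
Note that $\pi_{\min}$ does not depend on $\delta$. The safeguard keeps every output probability at least $\pi_{\min}$, so the KL divergence at a state never exceeds $\log(1/\pi_{\min})$. The loss of return never exceeds $H$. Theorem~\ref{thm:upper} therefore gives
\[
\E\|V^\star-V^{\pi^{(1)}}\|_\infty\le\eps,
\qquad
\E\max_s\KL\bigl(\pi^{(1)}(\cdot\mid s)\,\|\,\pi^{(2)}(\cdot\mid s)\bigr)\le\kappa ,
\]
with $\widetilde O(SAH^3/(\eps^2\kappa))$ queries. These bounds imply \eqref{eq:goal} for every $\mu_0$.
\end{proof}

\end{document}
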